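# Finite-time Bearing-based Circumnavigation under Limited Target Information, with All-pairs Collision Avoidance under a Sensing-range Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ disk-shaped unicycles of diameter $D$, with possibly different constant speeds, that must circle a stationary target known only to some leaders. Singh, Tripathy and Jain proved convergence that is local beyond the leaders' immediate followers, and separation of the followers only after a transient. We give two improvements, both without memory or communication. First, in their nearest-neighbour model and under weaker graph assumptions, every agent reaches its orbit in finite time from every initial state, with turn rates arbitrarily close to the nominal rate. Second, let the group be fixed and labelled, and let every agent use all the agents it senses. Suppose that the sensing radius exceeds both $(n-1)D$ and the diameter of a prescribed collision-free formation. Then, for any given margin, one bounded law works from every state that is collision-free and connected to the leaders with that margin. It keeps all pairs apart at all times and reaches the formation in finite time, with no assumption on how the graph evolves. Its turn rates may be large, and we prove that they cannot always be kept near the nominal rate.

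## I. Introduction

Circumnavigation is the task of steering vehicles onto circles around a target, as needed in surveillance and escort missions. It is harder when the vehicles cannot brake, have a physical size, and mostly do not know where the target is.

Turn-centre feedback for constant-speed agents was developed in [2] and extended to unequal speeds in [3], [4]. Directed graphs were treated in [5] for unicycles with controllable speed. These convergence results concern point agents. Collisions between constant-speed agents are addressed in [6], where every agent knows the path and the overtaking geometry is restricted. The recent design [7] handles different orbital radii with a barrier-function filter. It uses speed control, communication and a target range measurement at every robot, and its formation guarantee is local for four or more robots.

The closest work is that of Singh, Tripathy and Jain [1], in which each follower uses three angles measured to its nearest neighbour. Their main result [1, Thm. 3] makes three assumptions along the trajectory: every follower always has a path to a leader, the graph switches finitely often, and the heading errors lie inside a barrier initially and after each switch. Followers of a leader then converge asymptotically. The other followers are shown to converge only if the errors are small at the time $T^*$ by which the graph and the leaders have settled. Separation of the followers is proved at best from $T^*$ onwards.

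Our contributions are the following.

1. *Global finite-time convergence at every depth (Theorem 2):* With the information structure of [1], we remove the locality and heading conditions and obtain finite-time convergence within any band around the nominal turn rate. The graph assumption is weaker than in [1] and permits infinitely many switches. This theorem does not exclude transient collisions.
2. *Safety of all pairs for all time (Theorem 3, the main result):* For a fixed labelled group whose sensing radius exceeds $(n-1)D$ and the formation diameter, we obtain safety and finite-time formation together. The initial positions need only be collision-free and connected to the leaders, with any prescribed margin. Here all agents, including leaders, use every agent they sense.
3. *The turn rate that safety requires (Theorem 4):* For a sensing radius of at least four times the largest orbital radius, we determine, apart from a boundary case, the states from which safe circumnavigation is possible with turn rates arbitrarily close to the nominal one.

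To our knowledge, no earlier law combines all-pairs safety and convergence from such general initial states in this model.

Sections II and III give the preliminaries and the problem. Sections IV and V construct the leader and follower laws, and Section VI applies them to time-varying graphs. Section VII proves the main result, Section VIII studies turn rates, and Section IX concludes.

## II. Preliminaries

*Notations:* We identify the plane with $\mathbb C$, write $\iota$ for the imaginary unit, and set $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. The Euclidean norm is $\|\cdot\|$, and angular errors are represented in $(-\pi,\pi]$. The letter $C$ denotes constants independent of the initial state.

*Graph theory:* An edge $(i,j)$ means that agent $i$ uses measurements of agent $j$, its out-neighbour.

*Solutions:* A solution is an absolutely continuous curve that satisfies the closed-loop equations almost everywhere. For the switched law of Section VII, we also require the equations to hold for the right derivative at every instant. Thus a mode takes effect as soon as its region is reached.

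*Finite-time correction:* The next lemma is a form of the implicit Lyapunov function method [8], [9]. It is proved in Appendix A.

**Lemma 1.** Let $f,g$ be smooth vector fields near $0\in\mathbb R^d$. Suppose that $f(0)=0$, that $A=f'(0)$ is Hurwitz, and that $(A,g(0))$ is controllable. For each $\delta>0$, there are an arbitrarily small closed ellipsoid $E$ centred at $0$ and a continuous function $w$ such that:

- (a) $|w|\le\delta/2$, and $w$ vanishes at $0$ and outside the interior of $E$;
- (b) $f$ points strictly into $E$ on $\partial E$;
- (c) every solution of $\dot\xi=f(\xi)+g(\xi)w(\xi)$ that starts in $E$ stays in $E$ and is zero after a uniformly bounded time.

## III. System model and problem formulation

### A. Agent model

The target is at the origin. The agents $1,\dots,n$, with $n\ge2$, are disks of diameter $D$. A nonempty set $\mathcal L$ of leaders knows the target position, and the other agents are followers. Agent $k$ has constant speed $v_k>0$ and obeys

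$$\dot P_k=v_k\mathbf n_k,\qquad \dot\gamma_k=u_k,\qquad \mathbf n_k=e^{\iota\gamma_k}.$$

Let $\omega>0$ be the desired angular rate, and put $R_k=v_k/\omega$ and $\tilde u_k=u_k-\omega$. The turn centre $c_k=P_k+\iota R_k\mathbf n_k$ satisfies

$$\dot c_k=-R_k\tilde u_k\mathbf n_k. \tag{1}$$

Agent $k$ circles the target at rate $\omega$ exactly when $c_k\equiv0$.

### B. Sensing model

Write $P_j-P_i=r_{ij}e^{\iota\lambda_{ij}}$. As in [1], agent $i$ identifies each agent $j$ with $r_{ij}\le\rho$. It measures the angle subtended by $j$, which gives $r_{ij}$, and the angles

$$e_1^{ij}=\gamma_j-\gamma_i,\qquad e_2^{ij}=\lambda_{ij}-\gamma_i .$$

We therefore regard $r_{ij}$ as measured. A law is *distributed and memoryless* if each $u_k$ depends only on the current measurements of agent $k$ and on design constants. A leader may also use its position relative to the target.

### C. Interaction graph

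We study two settings. In the first, each follower $i$ uses at most one sensed agent $j_i(t)$, for instance the nearest. The signal $j_i$ is piecewise constant, and each edge carries a desired value $\bar e_{ij}$ of $e_1^{ij}$.

**Assumption 1 (Eventual acyclicity).** After some time $t_K$, the set of agents is fixed and every follower always has an out-neighbour. The graph $\mathcal G_\infty$ of all edges used after $t_K$ is acyclic, and each follower reaches exactly one leader in it. There are phases $\theta_k$ with $\bar e_{ij}=\theta_j-\theta_i$ on its edges.

Assumptions 1 and 2 of [1] make $\mathcal G_\infty$ a forest rooted at the leaders. They therefore imply our Assumption 1 for any choice of the $\bar e_{ij}$.

In the second setting, every agent uses all the agents it senses. The desired formation is $Z_k=R_ke^{\iota\theta_k}$, $k=1,\dots,n$.

**Assumption 2 (Sensing range).** The group is fixed, its labels and speeds are design constants, and agent 1 is a leader. Moreover, $\rho>(n-1)D$ and $D<|Z_i-Z_j|<\rho$ for all $i\ne j$.

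For $\mu>0$, call a pair with $r_{ij}(0)\le\rho-\mu$ an *initial link*. Let $\mathcal X_\mu$ be the set of initial states in which all $r_{ij}\ge D+\mu$ and every follower is joined to some leader by a chain of initial links. The headings are arbitrary, and the agents do not record which pairs were initial links.

**Problem.** Find distributed memoryless laws such that:

- (P1) after a finite time, every $c_k$ is zero and the relative phases have their desired values;
- (P2) $r_{ij}(t)>D$ for all $i\neq j$ and all $t\ge0$.

We obtain (P1) in the first setting and both properties in the second.

## IV. Guidance law for leaders

Fix $\delta\in(0,\omega/2]$ and let $\sigma(s)=\frac\delta2\tanh(2s/\delta)$. For a leader $\ell$, put $\chi=e^{-\iota\gamma_\ell}c_\ell=\chi_x+\iota\chi_y$. By (1),

$$\dot\chi=-\iota u_\ell\chi-R_\ell\tilde u_\ell .$$

Under $\tilde u_\ell=\sigma(\chi_x)$, the linearisation has characteristic polynomial $s^2+R_\ell s+\omega^2$ and is controllable through the input vector $(-R_\ell,0)$. Lemma 1 gives $E_\ell\subset\{|\chi|<2R_\ell\}$ and a correction $w_\ell$. The leader law is

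$$u_\ell=\omega+\sigma(\chi_x)+w_\ell(\chi). \tag{2}$$

**Theorem 1.** Under (2), from every initial state, $|u_\ell-\omega|\le\delta$ and $c_\ell(t)=0$ for all $t\ge C(1+|c_\ell(0)|)$.

*Proof.* Outside $E_\ell$, write $\chi=|\chi|e^{\iota\vartheta}$. Then

$$\tfrac{d}{dt}|\chi|=-R_\ell\cos\vartheta\;\sigma(|\chi|\cos\vartheta)\le0,\qquad \dot\vartheta=-u_\ell+R_\ell\tilde u_\ell\sin\vartheta/|\chi| .$$

While $|\chi|\ge2R_\ell$, we have $-\dot\vartheta\in[\omega/2,3\omega/2]$. Hence $|\chi|$ drops by at least a fixed amount in every interval of length $4\pi/\omega$. The disk $|\chi|\le2R_\ell$ is thus reached within time $C(1+|c_\ell(0)|)$.

Without the correction, $\chi_x\equiv0$ forces $\omega\chi_y=\dot\chi_x=0$. By LaSalle's principle, the origin is then globally asymptotically stable and attracts this disk uniformly. So $E_\ell$ is reached after a further bounded time, and Lemma 1(c) applies. ∎

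## V. Guidance law for followers

### A. Guidance law design

For an agent $i$ with out-neighbour $j$, we use the errors of [1], taken relative to the turn centre of $j$:

$$\chi=e^{-\iota\gamma_i}(c_i-c_j)=\iota R_i-\iota R_je^{\iota e_1^{ij}}-r_{ij}e^{\iota e_2^{ij}},\qquad z=e_1^{ij}-\bar e_{ij}. \tag{3}$$

They are measured, and they are coordinates for the relative pose of the two agents. By (1),

$$\dot\chi=-\iota u_i\chi-R_i\tilde u_i+R_j\tilde u_je^{\iota e_1^{ij}},\qquad \dot z=\tilde u_j-\tilde u_i. \tag{4}$$

Choose $\kappa>0$ and a smooth even function $\Pi$ on $[-\pi,\pi]$ with $\Pi(0)=0$, $\kappa':=\Pi''(0)>0$ and $\Pi'>0$ on $(0,\pi]$. An example is $\Pi(z)=z^2/2$.

For $\tilde u_j=0$ and $\tilde u_i=\sigma(\kappa\chi_x+\Pi'(z))$, the linearisation of (4) has characteristic polynomial

$$s^3+(R_i\kappa+\kappa')s^2+\omega^2s+\omega^2\kappa' .$$

As in [1, Cor. 2], it is Hurwitz because $R_i\kappa\omega^2>0$. The linearisation is also controllable, since the open-loop eigenvalues $0,\pm\iota\omega$ are distinct and the input vector $(-R_i,0,-1)$ excites each mode.

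Lemma 1 gives $E_i\subset\{|z|<\pi\}$ and $w_i$, both independent of $j$. The follower law is

$$u_i=\omega+\sigma\big(\kappa\chi_x+\Pi'(z)\big)+w_i(\chi,z). \tag{5}$$

A follower without an out-neighbour sets $u_i=\omega$.

### B. Convergence and safety analysis

Let $V_i=\kappa|\chi|^2/(2R_i)+\Pi(z)$.

**Lemma 2.** If $\tilde u_j\equiv0$, every solution of (4)–(5) is zero after a finite time, and $V_i$ is nonincreasing outside $E_i$.

*Proof.* Put $s=\kappa\chi_x+\Pi'(z)$. Outside $E_i$, we have $\dot V_i=-s\sigma(s)$ almost everywhere. This includes almost all times with $z=\pi$, where $\dot z=0$ and both sides vanish.

Suppose that a solution never enters $E_i$. Then $\chi$ and $s$ are bounded, so $\int^\infty s^2dt<\infty$. Choose $t_m\to\infty$ with $(\chi,z)(t_m)\to(\chi_0,z_0)$ in $\mathbb C\times\mathbb S^1$. The integral of $|\tilde u_i|$ over $[t_m,t_m+2\pi/\omega]$ tends to zero. Hence $(\chi,z)(t_m+t)\to(e^{-\iota\omega t}\chi_0,z_0)$ uniformly for $t\in[0,2\pi/\omega]$.

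The function $|\Pi'|$ is continuous on $\mathbb S^1$, and $\big|\kappa|\chi_x|-|\Pi'(z)|\big|\le|s|$. Therefore

$$\kappa\,|\operatorname{Re}(e^{-\iota\omega t}\chi_0)|=|\Pi'(z_0)|\qquad\text{for all }t\in[0,2\pi/\omega].$$

The left side vanishes for some $t$, so $z_0=0$ and then $\chi_0=0$. This contradicts the choice of the solution. Every solution thus enters $E_i$, and Lemma 1(c) applies. ∎

**Remark 1 (Existence).** The discontinuity of (5) at $z=\pi$ does not force sliding. As $z$ increases through $\pi$, $\dot z$ jumps upwards by an amount that is bounded below when $\chi$ is bounded. One of the two sides therefore carries $z$ away at a speed of at least half this jump. Continuing on that side, agent by agent in order of depth, gives a solution on every interval on which the graph is constant and acyclic.

**Remark 2 (The safety guarantee of [1]).** Once $j$ has converged, every set $\{V_i<q\}$ containing $E_i$ is forward invariant. Let $\bar q_i$ be the safe level of [1, Thm. 2(c)]. Take $\kappa$ as in [1], let $\Pi$ agree with the barrier of [1] wherever that barrier is at most $\bar q_i$, and take $E_i$ small. Then the safe set of [1] is also invariant under (5).

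## VI. Extension to time-varying graphs

Finite-time convergence lets each converged follower serve as an exact reference for the next.

**Theorem 2.** Let Assumption 1 hold, and let the leaders apply (2) and the followers (5). Then $|u_k-\omega|\le\delta$ for all $k$, and every solution on $[0,\infty)$ satisfies (P1), whatever its initial state. That is, after a finite time all $c_k=0$, and $e_1^{ij}=\bar e_{ij}$ on every edge of $\mathcal G_\infty$.

*Proof.* Let $\ell(k)$ be the leader reached from $k$ in $\mathcal G_\infty$, with $\ell(k)=k$ for leaders. We claim that, after a finite time,

$$c_k=0,\qquad \gamma_k-\theta_k=\gamma_{\ell(k)}-\theta_{\ell(k)} .$$

For leaders this is Theorem 1.

Suppose that the claim holds from a time $T\ge t_K$ for all out-neighbours of a follower $i$. They all have $\tilde u_j=0$ and $\ell(j)=\ell(i)=:\ell$. For $t\ge T$, the errors (3) are

$$\chi=e^{-\iota\gamma_i}c_i,\qquad z=(\gamma_\ell-\theta_\ell)-(\gamma_i-\theta_i),$$

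whichever out-neighbour is in use. Switching therefore changes neither the errors nor their dynamics, and Lemma 2 proves the claim for $i$. Induction over the acyclic graph completes the proof. ∎

The convergence proof uses only the finite-time convergence of the leaders. One may therefore keep the leader law of [1] and its leader–leader separation condition, at the cost of the bound on the leaders' inputs.

## VII. Collision avoidance for all pairs

We now work under Assumption 2. The law will gather the agents until all sense one another, rearrange them, align their headings, and move the rotating formation to the target. The current stage is inferred from the measurements.

Decreasing $\mu$ enlarges $\mathcal X_\mu$, so we may assume that

$$(n-1)(D+\mu)<\rho-\mu,\qquad\text{and we set } h=\mu/4. \tag{6}$$

### A. Slow motion at constant speed

An agent that flies tight loops can drift along a prescribed vector field. We use the following explicit form of first-order averaging.

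**Lemma 3.** Let $F:\mathbb C^n\to\mathbb C^n$ be smooth with bounded derivative and $|F_k|\le v_k/4$. For $\Omega>0$, let

$$u_k=\frac{\Omega}{1+2\langle F_k(P),\mathbf n_k\rangle/v_k}. \tag{7}$$

There is a smooth function $q$ of the state such that $\|q-P\|\le C/\Omega$ and, along (7), $\|\dot q-F(q)\|\le C/\Omega$. Here $C$ is independent of $\Omega$. If $F$ is invariant under translations and equivariant under rotations, then $q$ is equivariant under rigid motions.

*Proof.* For fixed $f\in\mathbb C$, the function

$$\gamma\mapsto(v_ke^{\iota\gamma}-f)\big(1+2\langle f,e^{\iota\gamma}\rangle/v_k\big)$$

has mean zero. Let $G_k(f,\gamma)$ be its antiderivative of mean zero, and set $q_k=P_k-G_k(F_k(P),\gamma_k)/\Omega$. By (7), $u_k\,\partial_\gamma G_k=\Omega(\dot P_k-F_k)$. Therefore

$$\dot q_k=F_k(P)-\Omega^{-1}\,\partial_fG_k\,\tfrac{d}{dt}F_k(P).$$

Both bounds follow, because $G_k$, $\partial_fG_k$, $F'$ and $\dot P$ are bounded. Equivariance follows from $G_k(e^{\iota\alpha}f,\gamma+\alpha)=e^{\iota\alpha}G_k(f,\gamma)$. ∎

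### B. Gathering

Write $d_{ij}=|q_i-q_j|$. Consider a potential $\Phi(q)=\sum_{i<j}\varphi_{ij}(d_{ij})$ at a configuration of distinct points, and put $f_{ij}=f_{ji}=\varphi_{ij}'(d_{ij})$. For any set $S$ of agents and any unit vector $\nu$, the terms internal to $S$ cancel, and

$$\sum_{k\in S}\langle\nabla_k\Phi,\nu\rangle=\sum_{k\in S,\ l\notin S}f_{kl}\,\frac{\langle q_k-q_l,\nu\rangle}{d_{kl}}. \tag{8}$$

The left side has modulus at most $\sqrt n\,\|\nabla\Phi\|$.

**Lemma 4.** We have $\sqrt n\,\|\nabla\Phi\|\ge|f_{ij}|$ in each of the following cases:

- (a) all $f_{kl}\le0$;
- (b) for some $D'>0$, we have $d_{ij}\ge(n-1)D'$, and $f_{kl}\ge0$ whenever $d_{kl}\ge D'$.

*Proof.* Project the points on $\nu=(q_j-q_i)/d_{ij}$. Between the projections of $q_i$ and $q_j$ there is an empty open interval of length at least $d_{ij}/(n-1)$. Let $S$ consist of the agents beyond it. In either case, all terms on the right of (8) have the same sign, and one of them equals $f_{ij}$. ∎

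Potentials that preserve links usually blow up at the sensing radius, and new links are then admitted through hysteresis [10], which requires memory. Memoryless near-gathering is known for point robots that can stop [11]. We give each pair its own bounded potential step. Later steps are lower but steeper than earlier ones. An earlier step is then too weak to pull a pair over a later one, while the later steps hold too little energy to push a pair over an earlier one.

**Lemma 5 (Gathering).** There is a smooth, bounded, distributed memoryless law under which every solution starting in $\mathcal X_\mu$ has the following properties:

- (a) at all times, $r_{ij}>D+h$ for all pairs and $r_{ij}<\rho-h$ for all initial links;
- (b) at some time $t\le C(1+\max_k|P_k(0)|)$, all pairs satisfy $r_{ij}\le\rho-h$.

*Proof.* See Appendix B. ∎

### C. Rearrangement and launch

For $P_1\ne P_2$, let $\zeta(P)=(P_2-P_1)/r_{12}$ and define the *shape*

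$$x(P)=\big(\overline{\zeta(P)}\,(P_k-P_1)\big)_{k=2}^n\in\mathbb R_{>0}\times\mathbb C^{n-2}.$$

Let $\mathcal M$ be the open set of shapes with all distances in $(D,\rho)$. It contains $x^*=x(Z)$ and the compact set $\mathcal K$ of shapes with all distances in $[D+h,\rho-h]$. The next proof is a Morse-type argument of the kind used for hard disks in [12].

**Lemma 6.** The set $\mathcal M$ is connected.

*Proof.* Take two configurations with shapes in $\mathcal M$. Choose $D'>D$ and $\rho'<\rho$ such that $(n-1)D'<\rho'$ and all distances in both configurations lie in $[D',\rho']$.

The space of $n$ distinct labelled points in the plane is path connected. Dilating both endpoints and a connecting path by a large factor, we can join the two configurations by a path on which all distances exceed $D$.

Let $\varphi$ be smooth on $(D,\infty)$ and zero on $[D',\rho']$. Let $\varphi'<0$ to the left of this interval and $\varphi'>0$ to the right, with $\varphi\to\infty$ at both ends. Put $\Phi=\sum_{i<j}\varphi(d_{ij})$. At a critical point, Lemma 4(b) excludes distances above $\rho'$, and Lemma 4(a) then excludes distances below $D'$. So zero is the only critical value.

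The sublevel sets of $\Phi$ are compact modulo translations. The negative gradient flow therefore carries the whole path into $\{\Phi<\varphi(\rho)\}$ in finite time, and it fixes the endpoints. All configurations in this set have shapes in $\mathcal M$. ∎

We now construct closed sets of states $\mathcal P_0,\dots,\mathcal P_M$, called patches, each with its own law. This follows the method of sequential composition [13] and patchy feedback [14]. Every patch is invariant under rigid motions and contains only states with shape in $\mathcal M$.

*Tracking patch.* For $k\ge2$, let $(\chi_k,z_k)$ be the errors (3) with $j=1$ and $\bar e_{k1}=\theta_1-\theta_k$. Define

$$\mathcal P_0=\{(\chi_k,z_k)\in E_k\text{ for all }k\ge2\}.$$

Modulo rigid motions, this is a compact neighbourhood of the desired state. Take the $E_k$ so small that all its shapes lie in $\mathcal M$.

On $\mathcal P_0$, agents $k\ge2$ apply (5) with $j=1$, and agent 1 applies (2) with a bound $\delta_1$ in place of $\delta$. The terms of (4) that contain $\tilde u_1$ are $O(\delta_1)$. By Lemma 1(b), we can fix $\delta_1$ so small that the error dynamics still point strictly into each $E_k$.

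*Alignment patch.* Define the heading errors

$$\psi_k=\gamma_k-\theta_k-\tfrac\pi2-\arg\big(\zeta(P)/\zeta(Z)\big)\in(-\pi,\pi].$$

The pair $(x,\psi)$ determines the state up to a rigid motion, and the desired state is $(x^*,0)$. Choose $\varepsilon\in(0,1)$ so small that the ball $\|x-x^*\|\le\varepsilon$ lies in $\mathcal M$, and that $\mathcal P_0$ contains all states with shape in this ball and $\|\psi\|_\infty\le\varepsilon$. Put

$$J=\|x-x^*\|+\frac{\varepsilon}{2\pi}\|\psi\|_\infty,\qquad\mathcal P_1=\{J\le\varepsilon\},$$

and use the law $u_k=-\Omega_1\psi_k$ on $\mathcal P_1$.

Let $L$ bound $\|\dot x\|$ and $|\frac d{dt}\arg\zeta|$ for shapes in $\mathcal M$. It does not depend on the inputs, and $|\dot\psi_k+\Omega_1\psi_k|\le L$. If $\pi\Omega_1>L$, then $\psi_k$ leaves the value $\pi$ downwards and does not return to $\pm\pi$. On $\mathcal P_1\setminus\mathcal P_0$ we have $\|\psi\|_\infty>\varepsilon$, so the right derivative of $J$ is at most

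$$L+\frac{\varepsilon}{2\pi}(L-\Omega_1\varepsilon)\le-1 \tag{9}$$

once $\Omega_1$ is large. Note that $\mathcal P_1$ contains every state with $\|x-x^*\|\le\varepsilon/2$.

*Rearrangement patches.* By Lemma 6, some compact connected set $\mathcal K'\subset\mathcal M$ contains $\mathcal K$ and $x^*$. Choose $\eta\in(0,\varepsilon/2]$ such that the closed $5\eta$-neighbourhood of $\mathcal K'$ lies in $\mathcal M$.

Cover $\mathcal K'$ by finitely many open balls of radius $\eta/2$ centred in $\mathcal K'$, one of them at $x^*$. By connectedness, the centres can be listed as $x^{(2)}=x^*,x^{(3)},\dots,x^{(M)}$, with each centre after the first lying within $\eta$ of an earlier one.

For $2\le m\le M$ and $\|x(P)-x^{(m)}\|\le4\eta$, let

$$F^m_1=0,\qquad F^m_k=-\lambda\,\zeta(P)\,\big(x(P)-x^{(m)}\big)_k\quad(k\ge2).$$

Extend $F^m$ by a smooth cutoff in the shape that vanishes beyond distance $5\eta$ from $x^{(m)}$. For small $\lambda>0$, Lemma 3 applies and gives a function $q^m$. Since $F^m_2$ is parallel to $\zeta$, the flow of $F^m$ keeps $\zeta$ constant. It induces $\dot x=-\lambda(x-x^{(m)})$ within distance $4\eta$ of $x^{(m)}$.

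Put $y=x(q^m)-x^{(m)}$ and

$$\mathcal P_m=\{\|x(P)-x^{(m)}\|\le4\eta,\ \|y\|\le3\eta\}.$$

On $\mathcal P_m$, use (7) with $F=F^m$. Take $\Omega$ so large that $\|x(q^m)-x(P)\|\le\eta/2$ whenever $\|x(P)-x^{(m)}\|\le4\eta$, and that $\|\dot y+\lambda y\|\le\lambda\eta/4$ on $\mathcal P_m$. The first inequality defining $\mathcal P_m$ is then strict throughout $\mathcal P_m$, and

$$\tfrac d{dt}\|y\|\le-\lambda\eta/4\qquad\text{whenever }\|y\|\ge\eta/2. \tag{10}$$

The patch $\mathcal P_m$ contains every state with $\|x(P)-x^{(m)}\|\le2\eta$. Hence the patches cover all states with shape in $\mathcal K$. Moreover, a state of $\mathcal P_m$ with $\|y\|\le\eta/2$ has $\|x(P)-x^{(m)}\|\le\eta$, so it lies in a patch of smaller index.

*The complete law:* apply the law of the patch of smallest index that contains the current state. If there is no such patch, apply the law of Lemma 5.

### D. Convergence and safety analysis

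**Theorem 3 (Main result).** Let Assumption 2 hold and let $\mu>0$. The complete law constructed for $\mu$ is bounded, distributed and memoryless. From every state in $\mathcal X_\mu$, a solution exists for all $t\ge0$, and every solution has the following properties:

- (a) $r_{ij}(t)>D$ for all $i\ne j$ and all $t\ge0$;
- (b) every initial link stays within sensing range;
- (c) for some constant phase $\phi$, all agents satisfy

$$P_k(t)=Z_ke^{\iota(\omega t+\phi)},\quad u_k(t)=\omega\qquad\text{for all }t\ge C\big(1+\max_l|P_l(0)|\big).$$

*Proof.* The law is assembled from finitely many bounded laws, so it is bounded.

*Implementation.* An agent that senses all the others can reconstruct the state up to a rigid motion. It can therefore find the active patch, if there is one, and evaluate its own input. An agent that misses some other agent knows that the shape is outside $\mathcal M$, and hence that no patch is active. All agents thus select the same mode without communicating.

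*Order of the modes.* Suppose that $\mathcal P_m$ is active at time $t$. The patches of smaller index are closed, so the state avoids them for a short time afterwards. It also stays in $\mathcal P_m$ for a short time. This is clear in the interior, and on the boundary it follows from the choice of $\delta_1$, from (9), or from (10).

Each union $\mathcal P_0\cup\dots\cup\mathcal P_m$ is closed, so it is forward invariant. The active index therefore never increases, and there are at most $M+1$ switches. Concatenating solutions of the individual modes gives existence for all $t\ge0$.

*Safety.* Until a patch is reached, (a) and (b) follow from Lemma 5(a). Afterwards the shape stays in $\mathcal M$, so all distances lie in $(D,\rho)$.

*Convergence.* The patches cover all states with shape in $\mathcal K$. By Lemma 5, a patch is therefore reached within time $C(1+\max_l|P_l(0)|)$. By (9) and (10), each mode $m\ge1$ lasts a uniformly bounded time. Hence $\mathcal P_0$ is reached at a time $T\le C(1+\max_l|P_l(0)|)$.

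Since $|c_1(T)|\le|P_1(0)|+v_1T+R_1$, Theorem 1 gives $c_1=0$ and $u_1=\omega$ after a time of the same order. Each $(\chi_k,z_k)$ is then still in $E_k$, and by Lemma 1(c) it vanishes after a further bounded time. From then on all $c_k=0$ and $\gamma_k-\theta_k=\gamma_1-\theta_1$, which is (c). ∎

The linear dependence on the initial distance cannot be improved, since agent $k$ needs time at least $(|P_k(0)|-R_k)/v_k$.

**Remark 3 (Equal speeds).** Suppose that all $R_k=R$ and that the orbit has room for the agents, that is, $2R\sin(\pi/n)>D$. If $\rho>(n-1)D$, placing consecutive agents slightly more than $D$ apart gives a formation that satisfies Assumption 2. The required sensing radius then does not grow with the orbit.

**Remark 4 (Leaders must react).** Suppose that a leader $\ell$ ignores the others and flies along its orbit, and that $v_i<v_\ell$ for some follower $i$. For small $t$, the leader covers a chord of length $d\in(v_it,D)$. Start $i$ at distance $D+\mu$ from the leader in the direction of this chord, with $\mu<d-v_it$. Then $r_{i\ell}(t)\le D+\mu-d+v_it<D$, whatever $i$ does. So Theorem 3 cannot hold in general with leader laws of the form $u_\ell(P_\ell,\gamma_\ell)$ used in [1].

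## VIII. Turn rates required for safety

Theorem 2 uses turn rates close to $\omega$, whereas Theorem 3 does not. To explain the difference, define

$$a_{ij}=|R_i\mathbf n_i-R_j\mathbf n_j|,\qquad b_{ij}=|c_i-c_j|,\qquad m_{ij}=a_{ij}-b_{ij}.$$

If both agents turn at rate $\omega$, then $P_i-P_j$ traces a circle of radius $a_{ij}$ about $c_i-c_j$. Their least distance is then $|m_{ij}|$. The least distance under a common turn was used as a barrier function in [15]. For circumnavigation, the sign of $m_{ij}$ matters as well.

**Theorem 4.**

- (a) Let $\rho\ge4\max_kR_k$. For every $\delta>0$, there is a smooth distributed memoryless law on the set $\{m_{ij}>D\ \forall i\neq j\}$ with $|u_k-\omega|\le\delta$. From every state in this set it achieves (P2), $c_k\to0$ and $u_k\to\omega$. The final phases are not prescribed.
- (b) Suppose that any inputs with $|\tilde u_i|,|\tilde u_j|\le\delta$ keep $r_{ij}>D$ for all $t\geq 0$ and give $c_i-c_j\to0$. Then

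$$\delta\ \ge\ \frac{\omega\,\big(D-\max\{m_{ij}(0),0\}\big)}{2\pi^2(R_i+R_j)} .$$

*Proof.* (a) On the given set, $D<r_{ij}<2a_{ij}\le\rho$, so all agents are separated and sense one another. The function

$$V=\sum_{\ell\in\mathcal L}|c_\ell|^2+\sum_{i<j}\frac1{(a_{ij}-D)^2-b_{ij}^2}$$

is smooth there, and its sublevel sets are compact subsets of the given set. It is constant when all $u_k=\omega$. Hence $\dot V=\sum_k\tilde u_k\,\partial V/\partial\gamma_k$, with derivatives taken at fixed positions.

Use the damping law [16] $\tilde u_k=-\sigma(\partial V/\partial\gamma_k)$, which for a follower involves only relative poses. Then $\dot V\le0$, and (P2) follows.

On an invariant subset of $\{\dot V=0\}$, all $\tilde u_k$ vanish, so the centres and heading differences are constant. Write $V=\tilde V(c,\gamma)$, where $\tilde V$ depends on the headings only through their differences. Then

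$$0=\partial V/\partial\gamma_k=-R_k\langle\nabla_{c_k}\tilde V,\mathbf n_k\rangle+\partial_{\gamma_k}\tilde V .$$

Here $\mathbf n_k$ rotates while the derivatives of $\tilde V$ are constant, so $\nabla_{c_k}\tilde V=0$. Consequently,

$$0=\sum_k\langle c_k,\nabla_{c_k}\tilde V\rangle=2\sum_{\ell\in\mathcal L}|c_\ell|^2+\sum_{i<j}\frac{2b_{ij}^2}{\big((a_{ij}-D)^2-b_{ij}^2\big)^2}.$$

Thus all $c_k=0$, and LaSalle's principle gives the claim.

(b) Put $\Delta=2\pi^2(R_i+R_j)\delta/\omega$. The bound is immediate if $\Delta\ge D$, so let $\Delta<D$.

From any time $t$, compare the actual motion with the motion at rate $\omega$. After time $s$, each heading differs by at most $\delta s$. Over one period $2\pi/\omega$, the relative position therefore differs by at most $\Delta$. Safety gives $|m_{ij}(t)|>D-\Delta>0$ for every $t$, so $m_{ij}$ has constant sign.

For large $t$, we have $m_{ij}\ge r_{ij}-2b_{ij}>0$. Hence $m_{ij}(0)>D-\Delta$, which gives the bound. ∎

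For $\rho\ge4\max_kR_k$, safe circumnavigation within every band around $\omega$ is therefore possible if $\min m_{ij}(0)>D$ and impossible if $\min m_{ij}(0)<D$. The latter case includes any two agents that start with equal velocities.

## IX. Conclusion

In the single-neighbour model of [1], and under weaker graph assumptions, every follower can be brought to its orbit in finite time from any state. If all sensed agents are used and Assumption 2 holds, one bounded memoryless law also keeps every pair apart from every state in $\mathcal X_\mu$.

Theorem 3 establishes what is achievable, and its constants are not optimised. Its turn-rate bound and number of patches may grow quickly with $n$ and $1/\mu$, and it does not cover agents joining or leaving. It remains open whether the same guarantees can be obtained for formations wider than the sensing radius, or with nearest-neighbour measurements alone.

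## Appendix: Proofs

### A. Proof of Lemma 1

Use controller canonical coordinates. Then $g(0)$ is the last basis vector, $(A\xi)_m=\xi_{m+1}$ for $m<d$, and $(A\xi)_d=p^\top\xi$ for some vector $p$. Let $Q\succ0$ solve $QA+A^\top Q=-2I$. Put

$$H=\operatorname{diag}\big(1,1-\tau,\dots,1-(d-1)\tau\big),$$

with $\tau\in(0,1/(2d)]$ so small that $QH+HQ\succ0$. Let $E=\{\xi^\top Q\xi\le\varepsilon^2\}$. Since $\xi^\top Qf(\xi)=-\|\xi\|^2+O(\|\xi\|^3)$, (b) holds for small $\varepsilon$.

For $\xi\in E\setminus\{0\}$, set $y=\varepsilon^{-1}s^{-H}\xi$. The quantity $y^\top Qy$ has negative derivative in $s$, tends to infinity as $s\to0$, and is at most $1$ at $s=1$. So $y^\top Qy=1$ defines a smooth function $s(\xi)\in(0,1]$. It equals $1$ on $\partial E$ and tends to $0$ as $\xi\to0$. Define

$$w=\varepsilon s^{1-d\tau}p^\top y-p^\top\xi$$

on $E\setminus\{0\}$, and $w=0$ elsewhere. Then $w=0$ on $\partial E$, and $\|\xi\|+|w|\le C\varepsilon s^{1-d\tau}$ with $C$ independent of $\varepsilon$. This gives continuity and, for small $\varepsilon$, (a).

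Comparing components shows that $A\xi+g(0)w=\varepsilon s^{-\tau}s^HAy$. The remaining terms of $f+gw$ are $O(\varepsilon^2s^{2-2d\tau})=O(\varepsilon^2s)$, and $\|s^{-H}\|\le1/s$. Differentiating $\xi=\varepsilon s^Hy$ and using $y^\top Q\dot y=0$ gives

$$\frac{\dot s}{s}\,y^\top QHy=-s^{-\tau}\|y\|^2+O(\varepsilon).$$

For small $\varepsilon$, it follows that $\dot s\le-c\,s^{1-\tau}$ with a constant $c>0$. Thus $s$ reaches zero by time $1/(c\tau)$ and stays there, which proves (c). ∎

### B. Proof of Lemma 5

*Step 1: the potential.* Number the pairs $m=1,\dots,N$, where $N=\binom n2$. Let $d_m$ be the distance of pair $m$ in the configuration $q$.

Take a smooth function $\beta$ with $\beta=0$ on $(-\infty,0]$, $\beta=1$ on $[1,\infty)$ and $\beta'>0$ on $(0,1)$. Take a smooth nondecreasing $\varphi_0\ge0$ that is constant on $[0,D/2]$ and on $[\rho-h,\infty)$, with $\varphi_0'=1$ on $[D,\rho-2h]$.

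Set $H_m=5^{-m}$ for $m\le N$ and $H_{N+1}=5^{-N-1}/N$. For widths $l_m\in(0,h]$ to be chosen, define

$$\begin{aligned}
W_0&=\sum_{m=1}^N\varphi_0(d_m)+\sum_{\ell\in\mathcal L}\sqrt{1+|q_\ell|^2},\\
W_m&=H_m\,\beta\Big(\frac{d_m-\rho+3h}{l_m}\Big),\qquad 1\le m\le N,\\
W_{N+1}&=H_{N+1}\sum_{m=1}^N\beta\Big(\frac{D+3h-d_m}{l_{N+1}}\Big).
\end{aligned}$$

Let $S_m=W_m+\dots+W_{N+1}$ and $U=S_0$. The heights are such that

$$0\le S_{m+1}<H_m/4\qquad(1\le m\le N). \tag{11}$$

Let $\beta_0>0$ be the minimum of $\beta'$ on the set $\{1/(4N)\le\beta\le1/2\}$. The number $B_m=\sup\|\nabla(U-S_m)\|$ is finite and depends only on the widths $l_1,\dots,l_{m-1}$. We can therefore choose the widths successively so that

$$\frac{\beta_0H_m}{l_m\sqrt n}>B_m+1,\qquad m=1,\dots,N+1. \tag{12}$$

*Step 2: the law.* The first and second derivatives of $U$ are bounded. Choose $\lambda>0$ so that $F=-\lambda\nabla U$ satisfies the hypotheses of Lemma 3, and apply (7). All pair terms are constant beyond distance $\rho-h$, and only leaders have a target term. The law is thus distributed and memoryless.

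Put

$$g_0=\frac{D}{2\sqrt{1+n^2\rho^2}}<1,\qquad g=\frac{g_0}{\sqrt n}.$$

Take $\Omega$ so large that $\|q-P\|\le h/2$ and $\|\dot q+\lambda\nabla U(q)\|\le\lambda g/2$. Then $|d_{ij}-r_{ij}|\le h$, and for $m\ge1$,

$$\dot S_m\le-\lambda\|\nabla S_m\|\big(\|\nabla S_m\|-B_m-1\big). \tag{13}$$

*Step 3: no collisions.* Initially all $d_{ij}\ge D+3h$, so $S_{N+1}=0$. Suppose that $S_{N+1}=H_{N+1}/2$ at some time. Then the points $q_k$ are distinct, and some value of $\beta$ in $W_{N+1}$ lies in $[1/(2N),1/2]$. Lemma 4(a), (12) and (13) give $\dot S_{N+1}<0$.

This level therefore cannot be reached from below. Hence all $d_{ij}>D+2h$, and $r_{ij}>D+h$ at all times.

*Step 4: no link is lost.* Let pair $m$ be an initial link. Initially $d_m\le\rho-3h$, so $S_m<H_m/4$ by (11).

Suppose that $S_m=H_m/2$ at some time. By (11), $W_m/H_m\in[1/4,1/2]$. In particular, $d_m>\rho-3h>(n-1)(D+\mu)$ by (6). Every pair potential in $S_m$ is nondecreasing beyond $D+\mu$. Lemma 4(b) with $D'=D+\mu$ gives $\sqrt n\,\|\nabla S_m\|\ge\beta_0H_m/l_m$, and so $\dot S_m<0$ by (12) and (13).

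Hence $S_m<H_m/2$ at all times. This gives $d_m<\rho-2h$ and $r_{ij}<\rho-h$ for that pair, which proves (a).

*Step 5: no deadlock.* Suppose that some $r_{ij}>\rho-h$, so that $d_{ij}>(n-1)(D+\mu)$. We find a set $S$ of agents and a unit vector $\nu$ with

$$\sum_{k\in S}\langle\nabla_kU,\nu\rangle\ge g_0. \tag{14}$$

The left side consists of the terms in (8), together with $\langle q_\ell,\nu\rangle/\sqrt{1+|q_\ell|^2}$ for each leader in $S$. Every nonempty $S$ contains a leader or is joined to its complement by an initial link. Let $\bar q=\max_k|q_k|$.

If $\bar q>n\rho$, let $\nu$ point towards a farthest agent. The projections on $\nu$ leave an empty open subinterval of $[0,\bar q]$ of length at least $\bar q/n>\rho$. Let $S$ consist of the agents beyond it. No pair force crosses this gap, and by Step 4 no initial link does. So $S$ contains a leader. Each leader in $S$ contributes at least $\bar q/(n\sqrt{1+\bar q^2})\ge g_0$.

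If $\bar q\le n\rho$, take an empty open strip of width at least $D+\mu$ separating $q_i$ from $q_j$, as in Lemma 4. Orient its normal $\nu$ so that $\langle p,\nu\rangle\ge0$ for the points $p$ of its midline. Let $S$ consist of the agents on the side towards which $\nu$ points. Then $\langle q_k,\nu\rangle\ge D/2$ for $k\in S$, and no repulsion acts across the strip, so all terms are nonnegative. A leader in $S$ contributes at least $g_0$. An initial link across the strip has $\varphi_0'=1$ and contributes at least $D/\rho\ge g_0$.

This proves (14). Hence $\|\nabla U\|\ge g$ and $\dot U\le-\lambda g^2/2$ as long as some $r_{ij}>\rho-h$. Since $U\ge0$ and $U(q(0))\le C(1+\max_k|P_k(0)|)$, (b) follows. ∎

## References

[1] K. P. Singh, T. Tripathy and A. Jain, "Bearing-based circumnavigation with collision avoidance in time-varying graphs under limited target information," arXiv:2606.27719, 2026.

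[2] R. Sepulchre, D. A. Paley and N. E. Leonard, "Stabilization of planar collective motion: All-to-all communication," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[3] G. S. Seyboth, J. Wu, J. Qin, C. Yu and F. Allgöwer, "Collective circular motion of unicycle type vehicles with nonidentical constant velocities," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[4] Z. Sun, H. Garcia de Marina, G. S. Seyboth, B. D. O. Anderson and C. Yu, "Circular formation control of multiple unicycle-type agents with nonidentical constant speeds," *IEEE Trans. Control Syst. Technol.*, vol. 27, 2019.

[5] M. I. El-Hawwary and M. Maggiore, "Distributed circular formation stabilization for dynamic unicycles," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] J. Bautista and H. García de Marina, "Behavioral-based circular formation control for robot swarms," arXiv:2309.09101, 2023.

[7] S. Singh, A. Singh, A. Tiwari, L. Briñón-Arranz and K. Fujisawa, "Safe circumnavigation on heterogeneous orbits: A range-only HOCBF-QP framework for nonholonomic multi-agent systems," arXiv:2611.09112, 2026.

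[8] V. I. Korobov, "A general approach to the solution of the bounded control synthesis problem in a controllability problem," *Mat. Sb.*, vol. 109, 1979.

[9] A. Polyakov, D. Efimov and W. Perruquetti, "Finite-time and fixed-time stabilization: Implicit Lyapunov function approach," *Automatica*, vol. 51, 2015.

[10] M. Ji and M. Egerstedt, "Distributed coordination control of multiagent systems while preserving connectedness," *IEEE Trans. Robot.*, vol. 23, 2007.

[11] L. Pagli, G. Prencipe and G. Viglietta, "Getting close without touching: Near-gathering for autonomous mobile robots," arXiv:1505.07168, 2015.

[12] Y. Baryshnikov, P. Bubenik and M. Kahle, "Min-type Morse theory for configuration spaces of hard spheres," *Int. Math. Res. Not.*, 2014.

[13] R. R. Burridge, A. A. Rizzi and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robot. Res.*, vol. 18, 1999.

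[14] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[15] E. Squires et al., "Composition of safety constraints for fixed-wing collision avoidance amidst limited communications," arXiv:1906.03771, 2019.

[16] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, 1978.
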